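# THE TAPE NEEDED TO RECOGNIZE CONNECTEDNESS

Claude

*Autonomous unpublished manuscript*

**Introduction.** A figure drawn on an $n\times n$ array $R$ has as many components as it has outer boundary curves. A machine can count these by scanning the array and, whenever it meets a boundary, walking round it to see whether that curve has been counted before. The method appears to need two pointers, one to do the walking and one to remember where the scan stopped. In this way Minsky and Papert [12, §VII] decided connectedness with $(2+\epsilon)\log_2|R|$ squares of tape. They noted that $\log_2|R|$ squares are needed just to name a point, and they conjectured that their algorithm uses the least tape possible.

We show that the true constant is 1. Put

$$L(n)=\log n\cdot\frac{\log\log\log n}{\log\log n}=o(\log n).$$

THEOREM 1. *A deterministic machine with one read-only head, moving by unit steps on an $n\times n$ array, can decide whether the figure on the array is connected using $O(L(n))$ squares of work tape and $n^{2+o(1)}$ steps. Within the same bounds it can emit one signal for each component.*

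The head leaves no marks and is not told its coordinates. The work tape is too short to hold even one coordinate.

THEOREM 2. *For each $\epsilon>0$ there is a 2-symbol Turing machine, consulting the figure through a pointer on its tape as in [12], that decides connectedness on $2^p\times2^p$ arrays $R$ with fewer than $(1+\epsilon)\log_2|R|$ squares for all large $p$. The constant 1 cannot be lowered.*

The difficulty is to single out one point of a long closed curve without being able to store a point. Our solution also applies to arbitrary permutations.

THEOREM 3. *Let $\pi$ be a permutation of $\{0,\dots,N-1\}$. Suppose a machine has one pointer, which it can read, reset, increment, or replace by its image under $\pi$ or $\pi^{-1}$. Then it can list exactly one element of each cycle of $\pi$, deterministically, using $O(L(N))$ further squares of tape and $N^{1+o(1)}$ steps.*

The usual way to choose a point on a cycle is a tournament in which each round eliminates half the candidates. The results cannot be written down, so each round is a recursive call that costs at least one bit. A round that keeps only one candidate in $K$ seems to cost $\log K$ bits, since the head must travel $K$ candidates away and find its way back. Either way the total is logarithmic. We carry out such a round with $O(\log\log K)$ bits of its own. Everything else is done in a store that all rounds share, and that each round must return exactly as it found it.

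*Background.*

(a) *Automata on pictures.* Blum and Hewitt [2] recognized connectedness with a finite automaton and one marker, which costs $O(\log n)$ bits to simulate. Blum and Kozen [3] searched mazes with a single counter. Such a counter holds one coordinate rather than two, and corresponds to the constant $3/2$ in the measure of [12]. For automata with no growing memory see Nakamura [13]. We know of no earlier deterministic algorithm for connectedness whose work tape is $o(\log n)$.

(b) *Leaders of cycles.* Tournaments on a ring go back to Hirschberg and Sinclair [9]. Fich, Munro and Poblete [7] used them to choose cycle leaders when permuting in place. Their algorithms use at least a logarithmic number of bits beyond one pointer.

(c) *Marks in strings.* The rules of §II belong to the family of minimizers and synchronizing sets; see Kempa and Kociumaka [11]. Lemma 4 is a form of the duel used to find the least rotation of a circular string [10].

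(d) *Computing in occupied storage.* Section III uses ideas from catalytic computation. These are the register programs of Ben-Or and Cleve [1], their layer-by-layer use by Buhrman, Cleve, Koucký, Loff and Speelman [4], and the shifted tables of Potechin [14]. Sharing registers among the levels of a recursion is the principle behind the tree evaluation algorithm of Cook and Mertz [6]. Those methods assume that the machine knows its position in the input. Our main new step, in §IV, is to obtain that position from the occupied storage as well.

**I. Figures, tracks and machines.** We fix the following conventions.

(i) A *figure* is a set of black squares of $R$. All other squares, including those outside $R$, are white. Black squares are adjacent when they share an edge.

(ii) The machine of Theorem 1 has a finite control, an initially blank work tape, and a head that sees the color of one square and senses the border of $R$. Finitely many arrays can be handled by the finite control, so we assume $n$ large.

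(iii) A *site* is a unit edge between a black square and a white one, directed so that the black square is on its left. Its *successor* is the site that begins where it ends. If there are two such sites, we take the one bordering the same black square. The sites thus fall into cycles, which we call *tracks*. To stand on a site, the machine puts its head on the black square and keeps the direction in its finite control. It can step to the successor or predecessor by inspecting nearby squares.

With their corners rounded, the tracks are disjoint simple closed curves. Each component of the figure is bounded by exactly one counterclockwise track, and its other tracks are clockwise.

(iv) The *place* of a site is twice its midpoint, a point of $\{0,\dots,2n\}^2$. Distinct sites have distinct places. The *weight* of a step from a site to its successor is the vector in $\mathbb Z^3$ consisting of the change of place and the number of quarter turns to the left. It is known to the finite control. The weights round a track add up to

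$$(0,0,\pm4),\tag{1}$$

with the plus sign for counterclockwise tracks.

(v) The machine first finds an integer $\ell=O(\log n)$ with $2^\ell>4n^2$. Starting from the bottom edge, it can halve its distance from the lower left corner: it travels with slope $-1/2$ to the left edge and returns along a diagonal. Counting such halvings gives $\log_2 n+O(1)$.

Let $c$ be an absolute constant, fixed in §IV. Let $K=2^T$ be the largest power of two with $K^c\le\sqrt\ell$, so that $T=\Theta(\log\log n)$. Put

$$a=\lceil\ell/T\rceil,\qquad b=\lceil\ell/K\rceil .$$

Let $m_1,\dots,m_{b+1}$ be the first $b+1$ primes above $2^K$. For large $n$ they are all less than $2^{K+1}$, and each can be computed in space $O(K)$. Note that

$$m_1m_2\cdots m_b>2^\ell .\tag{2}$$

**II. Eliminating candidates.** Here we give the rules of the tournament, without regard to the storage they need.

Let $S$ be a set of $M\ge1$ sites on one track, called *marks*, and let $m$ be an odd prime. Going round the track indefinitely in both directions, list the marks as $u_k$, $k\in\mathbb Z$, so that $u_{k+M}=u_k$. The *letter* $x_k\in(\mathbb Z/m)^3$ is the total weight of the steps from $u_k$ to $u_{k+1}$, reduced modulo $m$. The *key* of $k$ is the string

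$$w_k=x_kx_{k+1}\cdots x_{k+2K-1}.$$

Letters are written with least nonnegative residues, and both letters and strings are ordered lexicographically. There are two rules:

- **THIN** keeps $k$ if $w_k<w_{k-d}$ and $w_k\le w_{k+d}$ for all $1\le d\le K$.
- **LOCK** keeps $k$ if $w_k\le w_{k+d}$ for all $1\le d\le K$.

Both conditions have period $M$ in $k$, so each rule defines a subset of $S$.

LEMMA 1. *THIN keeps at most $M/K$ marks.*

PROOF. If it kept $k$ and $k+d$ with $1\le d\le K$, we would have $w_k\le w_{k+d}<w_k$. Q.E.D.

LEMMA 2. *If THIN keeps no mark, then LOCK keeps at least one, and all the marks it keeps have the same place modulo $m$.*

PROOF. Let $w$ be the least key, and let $O=\{k:w_k=w\}$. Every $k\in O$ satisfies the second condition of THIN, so it must violate the first. Hence consecutive members of $O$ differ by at most $K$. It follows that LOCK keeps exactly $O$.

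Each difference $d$ between consecutive members of $O$ is a period of the string $w$. Let $p$ be the least period of $w$. The theorem of Fine and Wilf [8] says that a string with periods $p$ and $d$, and of length at least $p+d$, has period $\gcd(p,d)$. Since $p+d\le2K$, we get $p\mid d$. Consecutive occurrences of $w$ overlap in at least $K\ge p$ letters, so the whole sequence $(x_k)$ has period $p$. Thus $O$ is a single residue class modulo $p$, and $p\mid M$.

The weight from one kept mark to the next is therefore a constant $(\alpha,\beta)$ modulo $m$, where $\alpha$ is the change of place and $\beta$ is the turning. By (1),

$$(M/p)\,\alpha\equiv0,\qquad (M/p)\,\beta\equiv\pm4\pmod m .$$

The second congruence shows that $M/p$ is invertible modulo $m$. The first then gives $\alpha\equiv0$. Q.E.D.

A *plan* is a sequence of rules containing THIN at most $a$ times and LOCK at most $b$ times. It defines sets $S_0\supseteq S_1\supseteq\cdots$ on each track. The set $S_0$ consists of all its sites. The set $S_j$ is obtained from $S_{j-1}$ by the $j$th rule, using the prime $m_{i+1}$, where $i$ is the number of LOCKs among the earlier rules. If $S_{j-1}$ is empty, so is $S_j$. The members of the last set are the *survivors*. A plan is *good* for a track if it leaves exactly one survivor there.

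LEMMA 3. *Every track has a good plan.*

PROOF. As long as more than one mark remains, apply THIN if it keeps something, and LOCK otherwise. By Lemma 2 the set of marks never becomes empty. It starts with fewer than $2^\ell$ members, so by Lemma 1 THIN is used at most $a$ times.

After $i$ uses of LOCK, all remaining marks have the same place modulo each of $m_1,\dots,m_i$. If $i=b$, then by (2) they have the same place, and only one remains. Q.E.D.

The next lemma allows most candidates to be rejected without a long journey. Let $B$ be an interval of $2^t$ consecutive indices, $0\le t\le T$. Its *champion* is the first $k\in B$ at which the string $x_k\cdots x_{k+2^t-1}$ is least. Notice that short intervals are judged by short strings.

LEMMA 4. *If THIN keeps an index, that index is the champion of every such interval containing it.*

PROOF. Let the index be 0. For $k\in B$ we have $w_0\le w_k$, so the string of $2^t$ letters at 0 is least. Suppose the same string occurs at $-d\in B$, with $d\ge1$. As $d<2^t$, the keys $w_{-d}$ and $w_0$ begin with the same string $v$ of $d$ letters. Writing a prime for truncation to $2K-d$ letters, we have

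$$w_{-d}=v\,w_0',\qquad w_0=v\,w_d' .$$

Now $w_0\le w_d$ gives $w_0'\le w_d'$, and hence $w_{-d}\le w_0$. This contradicts the first condition of THIN. Q.E.D.

**III. Evaluating a circuit in occupied storage.** Consider a circuit of AND, OR and NOT gates of unbounded fan-in, arranged in layers $0,1,\dots,h$. Layer 0 consists of the input bits, and each other gate reads only the layer below it. Let $q\ge2$ be a power of two exceeding every fan-in.

Give every input and gate $g$ a register $y_g\in\mathbb Z/q$. Give every gate also a table $A_g:\mathbb Z/q\to\mathbb Z/q$. Their initial contents are arbitrary. By a *local operation* we mean a computation on these registers and tables that uses scratch space and leaves it blank.

LEMMA 5. *Suppose there are procedures $P_0^+$ and $P_0^-$ which add to, or subtract from, each input register the corresponding input bit, and have no other net effect. Then the output can be determined, and all registers and tables restored, by local operations and $2^{O(h)}$ calls to $P_0^\pm$. Only $O(h)$ additional bits are held during a call.*

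PROOF. We construct procedures $P_i^\pm$ whose only net effect is to add to, or subtract from, $y_g$ the value of $g$, for all $g$ in layer $i$ at once.

Suppose $P_i^\pm$ are given. The value of a gate $g$ in layer $i+1$ is a function $f_g(c_g)$ of the number $c_g$ of its true inputs. Let $\sigma_g$ denote the current sum of the registers of those inputs, true or false. To *shift* a table by $s$ is to replace $A(x)$ by $A(x+s)$. Define $Q^\pm$, acting on all gates of layer $i+1$ together, by

$$\text{shift }A_g\text{ by }\mp\sigma_g;\qquad P_i^+;\qquad\text{shift }A_g\text{ by }\pm\sigma_g;\qquad P_i^- .$$

The call $P_i^+$ increases $\sigma_g$ by $c_g$. So the only net effect of $Q^\pm$ is to shift each $A_g$ by $\pm c_g$. Now define $P_{i+1}^\pm$ by

$$\begin{aligned}&Q^+;\quad y_g\leftarrow y_g\mp A_g(0);\quad Q^-;\quad A_g\leftarrow A_g+f_g;\\&Q^+;\quad y_g\leftarrow y_g\pm A_g(0);\quad Q^-;\quad A_g\leftarrow A_g-f_g .\end{aligned}$$

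The tables are restored. In terms of the original table, $y_g$ changes by

$$\mp A_g(c_g)\pm\bigl(A_g(c_g)+f_g(c_g)\bigr)=\pm f_g(c_g),$$

as required. Each layer makes eight calls to the one below and needs $O(1)$ bits to keep its place.

Finally, remember the parity of the output register, run $P_h^+$, see whether the parity has changed, and run $P_h^-$. Q.E.D.

**IV. The borrowed ruler.** Fix a plan, written on the work tape. We construct procedures $\mathrm{TEST}_j$ that decide whether the site under the head belongs to $S_j$. All of them use one *shared store*, consisting of

- a *ruler* $r\in\mathbb Z/K$, of $T$ bits;
- an *odometer*, of three fields of $K$ bits each;
- registers and tables for the circuits described below.

Each active procedure also has a private *frame* on a stack.

PROPOSITION. *Whatever the contents of the shared store, $\mathrm{TEST}_j$ halts with the correct answer, and with the head and the store as it found them. Its frame has $O(\log T)$ bits if the $j$th rule is THIN, and $O(T)$ bits if it is LOCK. The store and the scratch space have at most $K^c$ bits, for an absolute constant $c$.*

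PROOF. $\mathrm{TEST}_0$ always says yes. Suppose $\mathrm{TEST}_{j-1}$ has been constructed. $\mathrm{TEST}_j$ begins by calling it, and says no if it does. Otherwise the head is on a mark of $S_{j-1}$. Call this mark $u_0$, and use the notation of §II with the prime $m$ of the $j$th rule.

*Moving between marks.* Extend each odometer field by a leading bit, initially zero and kept in the frame. Since $2^K<m<2^{K+1}$, the odometer may then be regarded as an element of $(\mathbb Z/m)^3$.

To move to the next mark, repeatedly step to the successor site, add the weight of the step to the odometer modulo $m$, and call $\mathrm{TEST}_{j-1}$, until that call says yes. Then add 1 to $r$. A move to the preceding mark is made in the same way, with subtraction. These moves terminate because $S_{j-1}$ is not empty. The calls may use the ruler and odometer for their own purposes, but by induction they restore them.

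Let $r_0$ be the initial ruler. Whenever these moves bring the head to $u_k$, the ruler reads $r_0+k$, and the odometer has a reading $z_k$ that depends only on $k$ and its initial contents. Moreover,

$$x_k=z_{k+1}-z_k .\tag{3}$$

In particular, returning to index 0 restores both ruler and odometer.

A *block of order $t$*, for $0\le t\le T$, is an interval of $2^t$ indices beginning at an index $k$ with $2^t\mid r_0+k$. A block of positive order is the union of two *halves*, which are blocks of the next lower order. Knowing $t$, the machine can go from the first mark of a block to the first mark of an adjacent block: it moves until the last $t$ bits of $r$ are again zero. Those bits also give its position within the block. No private counter is needed.

*Questions about a block.* With the head on the first mark of a block of order $t$, we shall ask four questions.

(A) Is the champion of this block also the champion of a specified half?

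(B) Which half contains the champion?

(C) (For $t=T$.) Does THIN keep the champion?

(D) (For $t=T$.) Does LOCK keep the first index of the block?

Each answer depends only on the letters in five blocks of order $t$: the preceding one, the present one, and the next three. By (3) it is therefore a function of $5\cdot2^t+1$ odometer readings.

This function has a circuit of bounded depth and size $K^{O(1)}$, constructible in space $K^{O(1)}$. Indeed, subtraction of residues and comparison of strings have bounded-depth circuits of polynomial size [5]. The statement that a given index is the champion, or is kept by a rule, is a conjunction of comparisons. Each question is a disjunction of conjunctions of such statements. We choose $c$ large enough to provide for all these circuits, their registers and tables, and the scratch space.

The procedures $P_0^\pm$ required by Lemma 5 are as follows. Go back one block. Go forward five blocks, and at each of the $5\cdot2^t+1$ marks add the bits of the odometer to, or subtract them from, the input registers belonging to that mark. Then go back four blocks. The relevant registers are identified by the last $t$ bits of $r$ and a bounded count of blocks. Every such pass sees the same readings $z_k$.

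Lemma 5 now answers the question, and leaves the head and store unchanged. During the calls to $\mathrm{TEST}_{j-1}$, the frame holds only $t$ and $O(1)$ other bits. The scratch space is blank during these calls, since the prime $m$ and the circuit can be recomputed whenever a local operation needs them.

*The rule LOCK.* Copy $r$ into the frame and set $r=0$, taking this as the value $r_0$ above. Index 0 is then the first index of a block of order $T$. Ask (D), restore $r$, and return the answer. The frame has $O(T)$ bits.

*The rule THIN.* Here we cannot afford to copy $r$. Set $t=0$ and run the following program.

```
CLIMB:    If t = T, set ANSWER by question (C) and go to DESCEND.
          Set s to the bit of r having value 2^t. (The present block
            is half number s of a block of order t+1.)
          Move to the first mark of that larger block.
          Ask (A) about half s.
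          If yes, add 1 to t and go to CLIMB.
          If no, move to the first mark of half s, set ANSWER to no,
            and go to DESCEND.
DESCEND:  If t = 0, return ANSWER.
          Ask (B), and move to the first mark of the half
            containing the champion.
          Subtract 1 from t and go to DESCEND.
```

The following holds each time CLIMB or DESCEND is entered:

*The head is on the first mark of the block of order $t$ containing index 0, and 0 is the champion of that block and of every smaller block containing it.*

This is trivial for $t=0$. CLIMB preserves it because $t$ increases only when (A) confirms that the larger block has the same champion. DESCEND preserves it because the half containing the champion is the half containing 0.

The program therefore ends at index 0, with the ruler and odometer restored. If (A) ever fails, then 0 is not the champion of some block containing it, and by Lemma 4 THIN does not keep it. Otherwise question (C) is asked about index 0 itself. In both cases the answer is correct, although the blocks visited depend on $r_0$. The frame holds $t\le T$ and $O(1)$ other bits. Q.E.D.

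REMARK. At the start of a block of order $t$, the last $t$ bits of the ruler are zero. Their original values, which also record the way back to $u_0$, are stored nowhere. They can be recovered because $u_0$ is the champion. A candidate is allowed to travel far only after it has won enough comparisons to be found again.

The stack contains at most one frame for each rule. Including the plan itself, the space needed to test for survival is thus

$$O\bigl(a\log T+bT+K^c\bigr)=O\!\left(\frac{\ell\log T}{T}+\frac{\ell\,T}{K}+\sqrt\ell\right)=O(L(n)).\tag{4}$$

**V. Connectedness.** Order the plans by length and then lexicographically. The *leader* of a track is the survivor of its first good plan. By Lemma 3, every track has exactly one leader.

LEMMA 6. *In space $O(L(n))$ the machine can decide whether the site $u$ under its head is a leader and, if so, find the orientation of its track. It ends with the head on $u$.*

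PROOF. Run through the plans in order, testing whether $u$ survives. If it does, determine whether it is the only survivor on its track, as follows. For each $i\le b$, walk forward to the next survivor, adding up the change of place modulo $m_i$ in a private counter. Then walk back to the preceding survivor, which is $u$. By (2), all these changes are zero exactly when the next survivor is $u$ itself.

If $u$ is the sole survivor of no plan, answer no. Otherwise let $\Pi$ be the first plan of which it is the sole survivor. The machine can now make a complete circuit of the track, recognizing its return to $u$ by the test for $\Pi$.

For each plan preceding $\Pi$, make one circuit and count that plan's survivors, stopping the count at 2. The site $u$ is the leader exactly when none of these plans is good. One more circuit, adding the turns modulo 3, determines the sign in (1).

Besides the space (4), this uses two plans and $O(K)$ bits of counters. Q.E.D.

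PROOF OF THEOREM 1. Scan the array row by row. At each black square, apply Lemma 6 to each of its at most four sites. The head always returns to that square, so the scan can continue without any record of its position. Emit a signal at each leader of a counterclockwise track. By §I(iii) there is one signal for each component. The figure is connected when there is at most one signal, or exactly one if the empty figure is to be excluded.

The machine halts and has only $n^2\,2^{O(L(n))}$ configurations. It therefore makes $n^{2+o(1)}$ steps. Q.E.D.

PROOF OF THEOREM 2. Keep the coordinates of the simulated head in a pointer of $2p=\log_2|R|$ binary digits. A step of the head adds or subtracts 1 in one coordinate. The border is recognized when a coordinate consists entirely of zeros or entirely of ones. The simulated work tape needs $o(\log|R|)$ more squares.

To pass to two symbols, use a block code as in [12]. Divide the pointer into blocks of $h$ digits, with a bounded number of punctuation squares per block, and encode each work symbol by a fixed number of squares. The total is

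$$\bigl(1+O(1/h)+o(1)\bigr)\log_2|R| ,$$

and we take $h$ large.

The lower bound is the observation made in [12]. On a figure with one black square, a correct machine must ask about every square not adjacent to it. Its pointer must therefore take at least $|R|-5$ different values. Q.E.D.

**VI. Permutations and planar graphs.** Geometry entered the construction only through the letters and places. When sites have readable names, the names can serve for both.

PROOF OF THEOREM 3. Take the cycles of $\pi$ as tracks. Choose $\ell=O(\log N)$ with $2^\ell>4N$, from the length of the pointer, and define the other parameters as before. Let the letter $x_k$ be the integer $u_k$ reduced modulo $m$.

Lemmas 1 and 4 hold for any letters. In Lemma 2, the first paragraph of the proof shows that LOCK keeps exactly the marks with the least key. These have the same first letter, so they are congruent modulo $m$. Lemma 3 follows with names in place of places.

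In §IV the odometer is unnecessary. At each mark, the procedures $P_0^\pm$ compute the pointer modulo $m$ in scratch space and use its bits as inputs. In Lemma 6, consecutive survivors are compared by their names modulo $m_1,\dots,m_b$, and the orientation is omitted.

The machine can thus test whether the pointer names a leader, and restore the pointer. It applies this test to $0,1,\dots,N-1$ in turn. It has $N\,2^{O(L(N))}$ configurations, which gives the time bound. Q.E.D.

Consider a planar graph without isolated vertices, given together with a planar embedding. Number its $N$ directed edges $0,\dots,N-1$. Let $\sigma$ take each directed edge to the next one round its initial vertex, and let $\rho$ reverse it.

COROLLARY. *Suppose a machine has one pointer, which it can read, reset, increment, and move by $\sigma$, $\sigma^{-1}$ or $\rho$. Then it can decide whether the graph is connected with $O(L(N))$ further squares of tape and $N^{1+o(1)}$ steps.*

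PROOF. Let $V$ and $F$ be the numbers of cycles of $\sigma$ and $\sigma\rho$. By Euler's formula, each component contributes 2 to $V-N/2+F$. Using Theorem 3, compute this number modulo each of $m_1,\dots,m_b$. By (2), it equals 2 exactly when it is congruent to 2 modulo all of them. Q.E.D.

**VII. Remaining questions.** Theorem 2 determines the leading term of the tape required for connectedness. It does not determine the second term. The saving in Theorem 1 is small and the constants are large, and we have not excluded a work tape of order $\log\log n$. Our construction is limited by the size of the shared store, which forces $K$ to be at most a power of $\log n$.

The leader of a track need not be its lowest point. For this reason the method does not give a sublogarithmic version of the maze search of Blum and Kozen, which joins the holes together at extreme points. Nor does it apply to three-dimensional figures, whose boundaries are surfaces and have no cyclic order. We leave both problems open.
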